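\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[1]{\langle #1\rangle}

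\title{\bf Optimal Accuracy--Fairness Trade-offs\\ under Adversarial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a fair classifier after an adversary, who sees the whole sample, has altered protected attributes or labels or has inserted samples. We give one optimization framework that attains the optimal trade-off between accuracy and fairness, up to an arbitrarily small additive slack. It applies to every hypothesis class of finite VC dimension and every linear-fractional fairness metric. Its sample size is nearly linear in the VC dimension and independent of the domain.

The optimality adapts to the data. If the framework misses a target, then there is a distribution with the same features, and nearly the same confusion matrices for every hypothesis, on which no learner can guarantee that target from any number of samples.

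For linear metrics and a fixed number of groups, we give a version that is efficient given an empirical risk minimization oracle. We also extend the framework to nasty noise, and determine in closed form the optimal error of agnostic learning in that model.
\end{abstract}

\section{Introduction}

A fairness constraint can be enforced only as well as group membership is recorded. Membership is often self-reported or imputed, and labels can be just as unreliable. The resulting errors need not be independent, and they can be deliberate.

Celis, Mehrotra, and Vishnoi~\cite{CMV} model such errors by the $\eta$-Hamming adversary, which inspects the sample and changes the protected attributes of any $\eta$-fraction of it. They assume that the events defining the fairness metric have probability at least $\lambda$ under the optimal fair classifier. Their program then loses $2\eta$ in accuracy and $O(\eta/\lambda)$ in fairness. For statistical rate and sufficiently rich classes, they show that both losses are necessary up to constants. Results of the same type are known for malicious noise~\cite{KL22,BOSS}.

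These bounds describe the hardest class on the hardest distribution. They leave open the question that a user of such a framework faces:
\begin{center}
\emph{For this class, this metric, and this data, what is the best possible trade-off,\\ and can it be attained from a sample of reasonable size?}
\end{center}
The second half of the question has been difficult even without fairness. Cesa-Bianchi et al.~\cite{CDFSS} found the optimal error under malicious noise using a sample larger than the domain, and asked whether a small sample suffices. Blanc~\cite{Blanc} answered this in 2026, for the worst case over classes and when the clean labels are realizable. We show that the answer is positive in far greater generality.

\paragraph{Our perturbation model.}
We call the pair of a sample's label and protected attribute its \emph{tag}. The adversary sees all the samples and may change tags and insert samples. The learner is scored by an arbitrary Lipschitz function of the frequency of each kind of change and of the group-wise confusion matrices, on the true distribution, of its output and of a competitor from the class. This covers the $\eta$-Hamming model, adversarial label noise, malicious noise, group-dependent budgets, and guarantees that adapt to an unknown $\eta$.

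\paragraph{Our contributions.}
Let $V(Q)$ be the best score that can be guaranteed by a learner who knows the perturbed distribution $Q$ exactly and may output any randomized classifier. No learner does better on samples from $Q$ (Theorem~\ref{thm:lower}). Our main result (Theorem~\ref{thm:main}) is a program that achieves the score $V(Q')+\Delta$, where $Q'$ has the same features as the observed data and gives every hypothesis the same confusion matrices up to $\Delta$. For VC dimension $d$ and a fixed number of groups, it uses $\widetilde O(d/\Delta^6)$ samples. One $Q'$ serves all scores at once.

Thus, for each class, every guarantee that is possible with unlimited data against an oblivious adversary is possible, up to $\Delta$, with this many samples against an omniscient one. In the setting of~\cite{CMV}, the program attains the whole accuracy--fairness frontier for every linear-fractional metric (Corollary~\ref{cor:fair}).

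We give two extensions, each optimal relative to a moderately enlarged class. The first is efficient given an empirical risk minimization oracle (Theorem~\ref{thm:oracle}). The second handles nasty noise, in which features can also be replaced (Theorem~\ref{thm:nasty}). For nasty noise without fairness constraints we also compute the worst-case value (Theorem~\ref{thm:closed}). If the best hypothesis has error at most $\alpha$ and an $\eta$-fraction of the samples is replaced, then the optimal error is $\min\{1/2,\rho(\alpha,\eta)\}$, where
\begin{equation}\label{eq:rho}
\rho(\alpha,\eta)\coloneqq
\begin{cases}
\frac98\alpha+\frac32\eta & \text{if } 3\alpha\le 4\eta,\\[1mm]
\eta+\frac\alpha2+\sqrt{\frac{\alpha^2}4+\alpha\eta} & \text{otherwise.}
\end{cases}
\end{equation}
This curve joins the value $3\eta/2$ of~\cite{Blanc} at $\alpha=0$ to the classical bound $\alpha+2\eta$, which it approaches when $\alpha\gg\eta$.

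\paragraph{Techniques.}
The natural learner minimizes the worst score over all clean samples that could have produced the data. The difficulty is the choice of classifiers to minimize over. Mixtures of hypotheses are too few to be optimal~\cite[Claim 2.1]{Blanc}, and minimizing over all classifiers overfits.

We construct a class in between. Fix a classifier and a competitor, and let the clean sample vary. The resulting statistics form a convex set whose support function is convex in the classifier. So although the score is nonconvex, being \emph{at least as safe as a given classifier} follows from convex constraints. A short descent then matches any classifier by one built from few hypotheses, provided that the tags are generated by a simple rule. A second descent replaces the observed tags by a simple rule that none of these classifiers can tell from the data. That rule defines $Q'$.

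\section{Related Work}

Fair classification under stochastic errors in the protected attributes is studied in~\cite{LZMV,CHKV21}. Wang et al.~\cite{Wang} impose fairness over a ball of distributions. Our program is also distributionally robust; the new points are the class over which it optimizes and the proof that this class loses nothing. Konstantinov and Lampert~\cite{KL22} give order-optimal bounds for proper learners under malicious noise. Blum et al.~\cite{BOSS} show that randomized classifiers improve on them. They work in the infinite-sample limit and measure fairness on the corrupted distribution.

Learning under malicious and nasty noise goes back to~\cite{KearnsLi,BEK}. The closest work to ours is that of Blanc~\cite{Blanc}, who determines the worst-case optimal error for realizable targets in several noise models and relates it to multiaccuracy. Klivans et al.~\cite{KSTV} give efficient robust learners for fixed marginals. Our results hold in the agnostic setting, allow fairness constraints, and adapt to the class and the data, at the price of a worse polynomial in $1/\Delta$ than in~\cite{Blanc}. The upper bound in Theorem~\ref{thm:closed} uses Blanc's idea of answering a distribution over hypotheses by a function of their average.

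Blanc and Valiant~\cite{BV} prove that adaptive and oblivious adversaries are equivalent for all statistical tasks. Their sample size grows with that of the original learner and with the logarithm of the domain size. For the tasks considered here, ours depends on neither.

Our simulators come from the regularity lemma of Trevisan, Tulsiani, and Vadhan~\cite{TTV} and from multicalibration and outcome indistinguishability~\cite{HKRR,DKRRY}. Simulators that fool tests more complex than themselves are studied by Dwork and Tankala~\cite{DT}. Transferring optimal decisions from a simulator to the data is the method of omniprediction~\cite{GHKRW}, including its constrained form~\cite{HLRY}. There, the goal is to compete with a fixed class on clean data. Here we must compete with every learner, and the optimal decision is the solution of a global game rather than a pointwise rule. Lemma~\ref{lem:match} is the step that handles this.

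\section{Model}\label{sec:model}

Let $\cX$ be the set of features and $A\coloneqq\{0,1\}\times[p]$ the set of tags. A tag $a$ has label $y(a)$ and protected attribute $z(a)$. A clean sample is a pair $(x,a)$ or a \emph{blank} $\bot$, which marks a slot that the adversary will fill. Write $A_0\coloneqq A\cup\{\bot\}$.

Let $\cF\subseteq\{0,1\}^{\cX\times[p]}$ have VC dimension $d\ge1$; we make the usual measurability assumptions. A \emph{classifier} is a map $h\colon\cX\times[p]\to[0,1]$ that predicts $1$ with probability $h(x,z)$. We write $h(x)$ for the vector $(h(x,z))_{z\in[p]}$. By convention, all classifiers predict $0$ on a blank.

\paragraph{Perturbation model.}
Fix a set $\cK\subseteq A_0\times A$ of permitted changes that contains every pair $(b,b)$. A sample $S$ of size $N$, with tags $a_1,\dots,a_N\in A_0$, is drawn independently from $\cD$. The adversary knows $S$, $\cD$, and the learner. It outputs $\hS=\{(x_i,b_i)\}_{i\in[N]}$ with $(a_i,b_i)\in\cK$. The feature $x_i$ is arbitrary if $a_i=\bot$ and is unchanged otherwise. Let $\hQ$ be the empirical distribution of $\hS$, and $\hT$ that of the pairs $(a_i,b_i)$.

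In the $\eta$-Hamming model there are no blanks, $\cK$ preserves labels, and $\Pr_{\hT}[a\ne b]\le\eta$. In the malicious noise model, $\cD$ puts mass $\eta$ on $\bot$ and only blanks may change. Budgets are expressed through the objective, which we define next.

\paragraph{Learning model.}
For a classifier $h$ and $f\in\cF$, let $C_\cD(h,f)$ be the joint law under $\cD$ of the tag, the prediction of $h$, and the prediction of $f$.

\begin{definition}[\bf Tables and objectives]
A \emph{table} is a pair $t=(T,C)$ of distributions on $A_0\times A$ and on $A_0\times\{0,1\}^2$. We view it as a vector in $\R^r$, where $r=O(p^2)$, with the $\ell_1$-norm $\|\cdot\|$. An \emph{objective} is a $1$-Lipschitz function $\Lambda$ on tables. The \emph{score} of $h$ is $\sup_{f\in\cF}\Lambda(\hT,C_\cD(h,f))$; smaller is better.
\end{definition}

For example, take $\Lambda=\Err(h)-\Err(f)-2\Pr_T[a\ne b]$, where $\Err$ denotes the probability of a wrong prediction. A score of at most $0$ then says that the excess error is at most twice the fraction of changed samples. Section~\ref{sec:imposs} gives the objectives for fair classification.

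Let $Q$ be a finitely supported distribution on $\cX\times A$. An \emph{explanation} $\sigma$ of $Q$ assigns to each $(x,b)$ a distribution over true tags $a$ with $(a,b)\in\cK$. It induces a clean distribution $\cD_\sigma$ and a law $T_\sigma$ of $(a,b)$. The set
\[
\cR(h,f,Q)\coloneqq\{(T_\sigma,C_{\cD_\sigma}(h,f)):\ \sigma\text{ explains }Q\}
\]
is compact and convex, since the table is affine in $\sigma$.

\begin{definition}[\bf Value]
Let
\[
W_\Lambda(h,Q)\coloneqq\max_{f\in\cF}\ \max_{t\in\cR(h,f,Q)}\Lambda(t)
\qquad\text{and}\qquad
V_\Lambda(Q)\coloneqq\min_h W_\Lambda(h,Q),
\]
where the minimum is over \emph{all} classifiers. We write $V^{\cF}_\Lambda$ to indicate the class.
\end{definition}

One cannot hope to attain the value at the perturbed distribution itself. With no perturbations and $\Lambda=\Err(h)$, that value is the Bayes error, and the no-free-lunch theorem applies. We therefore compare with distributions that the class cannot tell apart. Let $\conf_Q(f)$ be the law of $(b,f(x,z(b)))$ under $Q$; it lists the group-wise confusion matrices of $f$ on the perturbed data.

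\begin{definition}[\bf Similar distributions]
$Q$ and $Q'$ are \emph{$\Delta$-similar} if they have the same marginal on $\cX$ and $\|\conf_Q(f)-\conf_{Q'}(f)\|\le\Delta$ for all $f\in\cF$.
\end{definition}

\begin{problem}[\bf Optimal learning from perturbed samples]
Given $\hS$, $\Lambda$, and $\Delta$, output a classifier with score at most $V_\Lambda(Q')+\Delta$ for some $Q'$ that is $\Delta$-similar to $\hQ$.
\end{problem}

\section{Theoretical Results}

\subsection{An Optimization Framework with Optimal Guarantees}

For $u\in[0,1]^p$ and $v\in\{0,1\}^p$, let $\psi(a,b,u,v)$ be the table of a single sample with true tag $a$ and observed tag $b$, at which $h(x)=u$ and $f(x)=v$. It has norm $2$ and is affine in $u$. For $\theta\in[-1,1]^r$, define
\[
M_\theta(b,u,v)\coloneqq\max_{a:\,(a,b)\in\cK}\ip{\theta,\psi(a,b,u,v)}\in[-2,2].
\]
This function is convex in $u$. Let $\partial M_\theta(b,u,v)$ be the gradient in $u$ of the maximizing term, with ties broken in a fixed order. It is a subgradient of $M_\theta$. It has at most one nonzero entry, which is at most $2$ in absolute value.

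Fix $\gamma\in(0,1/2]$. Let $\Theta\subseteq[-1,1]^r$ be a grid that comes within $\gamma/4$ of every point of the cube in the sup-norm, with $\log|\Theta|=O(r\log(1/\gamma))$. Let $\Proj$ denote Euclidean projection.

\begin{definition}[\bf The class $\cH_\gamma$]\label{def:class}
Let $J\coloneqq\lceil4p/\gamma^2\rceil$ and $I\coloneqq\lceil16p/\gamma^2\rceil$. A \emph{simulator} is a map $\pi$ from $\cX$ to the simplex of distributions on $A$.
\begin{enumerate}[itemsep=1pt]
\item $\cH(\pi)$ is the set of classifiers obtained from $h\equiv0$ by at most $J$ steps of the form
\begin{equation}\label{eq:hstep}
h(x)\leftarrow\Proj_{[0,1]^p}\Big(h(x)-\frac\gamma4\sum_{b\in A}\pi_b(x)\,\partial M_\theta(b,h(x),f(x))\Big),\qquad\theta\in\Theta,\ f\in\cF.
\end{equation}
\item A \emph{test for $\pi$} is a map $\varphi\colon\cX\to[-2,2]^A$ of one of the forms
\[
\varphi_b(x)=M_\theta(b,h(x),f(x))\qquad\text{or}\qquad\varphi_b(x)=\chi(b,f(x,z(b))),
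\]
where $\theta\in\Theta$, $h\in\cH(\pi)$, $f\in\cF$, and $\chi\colon A\times\{0,1\}\to\{\pm1\}$.
\item An \emph{update} takes a test $\varphi$ for $\pi$ and replaces each $\pi(x)$ by the projection of $\pi(x)+\frac{\gamma}{8p}\varphi(x)$ onto the simplex.
\end{enumerate}
$\cH_\gamma$ is the union of $\cH(\pi)$ over all $\pi$ obtained from the uniform simulator by at most $I$ updates.
\end{definition}

The class $\cH_\gamma$ depends on neither the data nor the objective. Our framework is the program
\begin{equation}\label{prog}
\min_{h\in\cH_\gamma}\ W_\Lambda(h,\hQ).\tag{Minimax}
\end{equation}
The minimum exists because $\cH_\gamma$ has finitely many restrictions to the sample.

\begin{theorem}[\bf Main result]\label{thm:main}
Let $\Delta,\delta\in(0,1)$ and $\gamma\coloneqq\Delta/4$. There is
\[
N_0=\widetilde O\Big(\frac{p^2(d+p^2)}{\Delta^6}+\frac{\log(1/\delta)}{\Delta^2}\Big)
\]
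such that for all $N\ge N_0$, all $\cD$, and all adversaries, the following holds with probability at least $1-\delta$. There is a distribution $Q'$, determined by $\hS$ and $\Delta$-similar to $\hQ$, such that for every objective $\Lambda$, every optimal solution $h$ of Program~\eqref{prog} satisfies
\[
\sup_{f\in\cF}\Lambda\big(\hT,C_\cD(h,f)\big)\ \le\ W_\Lambda(h,\hQ)+\frac\Delta4\ \le\ V_\Lambda(Q')+\Delta.
\]
\end{theorem}

The middle term is computed from the perturbed data, so the learner can certify its own guarantee. The dependence on $d$ is optimal up to logarithms, since ordinary agnostic learning is a special case. The proof appears in Section~\ref{sec:proofmain}.

\subsection{Impossibility Results}\label{sec:imposs}

\begin{theorem}[\bf No learner can beat the value]\label{thm:lower}
For every finitely supported $Q$, objective $\Lambda$, and $\Delta>0$, there are $\delta_0>0$ and $N_1$ with the following property. For every learner and every $N\ge N_1$, there are a distribution $\cD$, a hypothesis $f\in\cF$, and an adversary that perturbs each sample independently, such that $\hS$ consists of independent draws from $Q$ and the learner's output $h$ satisfies
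\[
\Pr\big[\Lambda(\hT,C_\cD(h,f))\ge V_\Lambda(Q)-\Delta\big]\ge\delta_0.
\]
\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:lower} show that for each class and objective, $\sup_QV_\Lambda(Q)$ is exactly the infimum of the scores that can be guaranteed at all confidence levels. Program~\eqref{prog} comes within $\Delta$ of it, and does better on data whose confusion matrices allow this.

We now specialize to the setting of~\cite{CMV}. A \emph{linear-fractional metric}~\cite{CHKV19} is given by two events $\cE,\cE'$ determined by the label and the prediction. It is \emph{linear} if $\cE'$ does not involve the prediction. Statistical rate and false-positive rate are linear, while false-discovery rate is not. For a classifier $g$, let
\[
n_\ell(g)\coloneqq\Pr[\cE,\cE',z=\ell]\qquad\text{and}\qquad m_\ell(g)\coloneqq\Pr[\cE',z=\ell].
\]
The fairness $\Omega(g)$ is the ratio of the smallest to the largest of the rates $n_\ell/m_\ell$. We clear denominators and use
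\[
U_\tau(g)\coloneqq\max_{\ell,k\in[p]}\big(\tau\,n_k(g)m_\ell(g)-n_\ell(g)m_k(g)\big).
\]
When all $n_\ell(g)$ are positive, $U_\tau(g)\le0$ is equivalent to $\Omega(g)\ge\tau$, and $U_\tau(g)\le\Delta$ implies $\Omega(g)\ge\tau-\Delta/\min_\ell n_\ell(g)^2$.

Fix $\eta,\tau,\lambda,\Delta\in(0,1]$. For a target $(\eps,\nu)\in[0,1]\times[0,\tau]$, define the following functions of a table:
\begin{align*}
G&\coloneqq\max\big\{\Err(h)-\Err(f)-\eps,\ U_{\tau-\nu}(h)\big\},\\
P&\coloneqq\max\big\{0,\ \Pr\nolimits_T[a\ne b]-\eta,\ \lambda-\min\nolimits_\ell n_\ell(f),\ U_\tau(f)\big\},\\
\Lambda_{\eps,\nu}&\coloneqq(\Delta\cdot G-P)/4.
\end{align*}
Here $G$ measures how far $h$ misses the target, and $P$ measures how far the adversary or the competitor breaks the promises of the model.

\begin{corollary}[\bf The accuracy--fairness frontier is attained]\label{cor:fair}
Consider the $\eta$-Hamming model with any linear-fractional metric. Let $f^\star\in\cF$ satisfy $\Omega(f^\star)\ge\tau$ and $\min_\ell n_\ell(f^\star)\ge\lambda$ under $\cD$. Given $\widetilde O(d)\cdot\mathrm{poly}(p,1/\Delta,\log(1/\delta))$ samples, with probability at least $1-\delta$ there is a $Q'$, $\Delta$-similar to $\hQ$, such that every target $(\eps,\nu)$ satisfies one of the following.
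\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item \emph{The framework meets it.} Every optimal solution $h$ of Program~\eqref{prog} for $\Lambda_{\eps,\nu}$ and $\gamma=\Delta^2/16$ satisfies, under $\cD$,
\[
\Err(h)\le\Err(f^\star)+\eps+\Delta\qquad\text{and}\qquad U_{\tau-\nu}(h)\le\Delta.
\]
\item \emph{No learner can guarantee it on $Q'$.} There is $\delta_0>0$ such that for every learner and all large $N$, there is an instance of the following kind. The learner sees $N$ independent draws from $Q'$. Under the true distribution, some $f\in\cF$ has $U_\tau(f)\le\Delta$ and $\min_\ell n_\ell(f)\ge\lambda-\Delta$. With probability at least $\delta_0$, at most $(\eta+\Delta)N$ attributes are changed, and yet the output $h'$ has $\Err(h')>\Err(f)+\eps$ or $U_{\tau-\nu}(h')>0$.
\end{enumerate}
\end{corollary}

Unlike the guarantee of~\cite{CMV}, this requires no relation between $\eta$ and $\lambda$. The slack between the two cases tends to zero with the sample size.

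\subsection{Proof Overview of Theorem~\ref{thm:main}}

An explanation is chosen separately at each point $(x,b)$. Hence the support function of $\cR(h,f,Q)$ is an expectation:
\begin{equation}\label{eq:support}
\Phi_\theta(h,f,Q)\coloneqq\max_{t\in\cR(h,f,Q)}\ip{\theta,t}=\E_{(x,b)\sim Q}\,M_\theta(b,h(x),f(x)).
\end{equation}
It is convex in $h$ and linear in $Q$. Let $Q_\pi$ be the distribution with the features of $\hQ$ and tags drawn from $\pi$.

\paragraph{Step 1: Matching an arbitrary classifier.} By convexity in $h$, for every classifier $h^\star$ some $h\in\cH(\pi)$ has support functions on $Q_\pi$ that are at most slightly larger than those of $h^\star$.

\paragraph{Step 2: Finding the simulator.} By linearity in $Q$, we can choose $\pi$ so that the support functions of all members of $\cH(\pi)$ are at most slightly larger on $\hQ$ than on $Q_\pi$. Then every table that $h$ can produce on the data is close to one that $h^\star$ can produce on $Q_\pi$. This comparison does not involve $\Lambda$, which is why nonconvex objectives cause no trouble.

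\paragraph{Step 3: Generalization.} The clean sample is one explanation of $\hQ$, and $\cH_\gamma$ is a small class fixed in advance. So we need uniform convergence only on the clean sample, where the adversary has no influence.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

\subsubsection{Preliminaries}

Expectations over $x$ are with respect to the features of $\hQ$.

\begin{lemma}[\bf Comparing sets of tables]\label{lem:sets}
Let $R,R'$ be nonempty compact sets of tables with $R'$ convex, and let $\beta\ge0$. If $\max_{R}\ip{\theta,\cdot}\le\max_{R'}\ip{\theta,\cdot}+\beta$ for all $\theta\in\Theta$, then every table in $R$ is within $\beta+\gamma$ of $R'$.
\end{lemma}
\begin{proof}
Tables have norm $2$, so rounding $\theta$ to the grid moves each side by at most $\gamma/2$. The hypothesis therefore holds on all of $[-1,1]^r$ with $\beta+\gamma$ in place of $\beta$. By the minimax theorem, the distance from $t$ to $R'$ is $\max_{\theta\in[-1,1]^r}(\ip{\theta,t}-\max_{R'}\ip{\theta,\cdot})$.
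\end{proof}

\begin{lemma}[\bf Descent]\label{lem:descent}
Let $u,u^\star$ map $\cX$ to a closed convex set $B$. Suppose $\|g(x)\|_2^2\le\kappa$ for all $x$ and $\E\ip{g,u-u^\star}>\gamma$. Then $u'\coloneqq\Proj_B(u-\frac\gamma\kappa g)$ satisfies
$\E\|u'-u^\star\|_2^2<\E\|u-u^\star\|_2^2-\gamma^2/\kappa$.
\end{lemma}
\begin{proof}
Projection does not increase the distance to $u^\star(x)$. Expanding the square, the change is less than $-2\gamma^2/\kappa+\gamma^2/\kappa$.
\end{proof}

\begin{lemma}[\bf Generalization bound]\label{lem:gen}
Let $\cH$ be a fixed class in which each $h$ is specified by a string of $w$ bits and $K$ hypotheses $f_1,\dots,f_K\in\cF$, and $h(x)$ is determined by the string and $f_1(x),\dots,f_K(x)$. Let $C_S$ be the empirical version of $C_\cD$. With probability at least $1-\delta$, for all $h\in\cH$ and $f\in\cF$,
\[
\|C_S(h,f)-C_\cD(h,f)\|\le O\bigg(\sqrt{\frac{w+p+(K+1)d\log(epN)+\log(1/\delta)}N}\bigg).
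\]
\end{lemma}
\begin{proof}
The norm is the maximum, over $2^{4|A_0|}$ sign patterns, of the deviation of the empirical mean of a $[-1,1]$-valued function. By Sauer's lemma, $\cF$ has at most $(epN)^d$ restrictions to the pairs $(x_i,z)$ of a sample. So these functions have at most $2^{w+4|A_0|}(epN)^{(K+1)d}$ restrictions to the sample. The claim follows from Massart's lemma and the Rademacher bound~\cite[Lemma 26.8 and Theorem 26.5]{SB}.
\end{proof}

\subsubsection{Step 1: Matching an Arbitrary Classifier}

\begin{lemma}\label{lem:match}
For every simulator $\pi$ and classifier $h^\star$, there is $h\in\cH(\pi)$ such that
\[
\Phi_\theta(h,f,Q_\pi)\le\Phi_\theta(h^\star,f,Q_\pi)+\gamma\qquad\text{for all }\theta\in\Theta,\ f\in\cF.
\]
\end{lemma}
\begin{proof}
Start from $h\equiv0$. While some pair $(\theta,f)$ violates the inequality, take step~\eqref{eq:hstep} with that pair. Let $g(x)\coloneqq\sum_b\pi_b(x)\,\partial M_\theta(b,h(x),f(x))$, so that $\|g(x)\|_2^2\le4$. The subgradient in $g$ and Equation~\eqref{eq:support} give
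\[
\E\ip{g,h-h^\star}\ge\Phi_\theta(h,f,Q_\pi)-\Phi_\theta(h^\star,f,Q_\pi)>\gamma.
\]
By Lemma~\ref{lem:descent}, each step decreases $\E\|h-h^\star\|_2^2$ by more than $\gamma^2/4$. This quantity is initially at most $p$, so there are at most $J$ steps.
\end{proof}

\subsubsection{Step 2: Finding the Simulator}

Let $q(x)$ be the law of the tag given $x$ under $\hQ$. Say that $\pi$ \emph{passes} a test $\varphi$ if $\E\ip{\varphi,q-\pi}\le\gamma$.

\begin{lemma}\label{lem:sim}
Start from the uniform simulator and repeatedly update with any test that the current simulator fails. This process makes at most $I$ updates.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:descent} with $u=\pi$, $u^\star=q$, $g=-\varphi$, and $\kappa=8p$. Each update decreases $\E\|\pi-q\|_2^2$, which is at most $2$, by more than $\gamma^2/(8p)$.
\end{proof}

Let $\pi$ be the final simulator, which passes all tests for $\pi$, and set $Q'\coloneqq Q_\pi$. Maximizing over $\chi$ in the tests of the second form shows that $Q'$ is $\gamma$-similar to $\hQ$.

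Let $h^\star$ be any classifier and take $h\in\cH(\pi)\subseteq\cH_\gamma$ from Lemma~\ref{lem:match}. The tests of the first form give, for all $\theta\in\Theta$ and $f\in\cF$,
\[
\Phi_\theta(h,f,\hQ)\le\Phi_\theta(h,f,Q')+\gamma\le\Phi_\theta(h^\star,f,Q')+2\gamma.
\]
By Lemma~\ref{lem:sets}, every table in $\cR(h,f,\hQ)$ is within $3\gamma$ of $\cR(h^\star,f,Q')$. Hence $W_\Lambda(h,\hQ)\le W_\Lambda(h^\star,Q')+3\gamma$ for every objective. Choosing $h^\star$ optimally yields
\begin{equation}\label{eq:opt}
\min_{h\in\cH_\gamma}W_\Lambda(h,\hQ)\le V_\Lambda(Q')+3\gamma\qquad\text{for every objective }\Lambda.
\end{equation}

\subsubsection{Step 3: Generalization}

Each $h\in\cH_\gamma$ is specified, in the sense of Lemma~\ref{lem:gen}, by $K=(I+1)(J+1)=O(p^2/\gamma^4)$ hypotheses and $O(Kp^2\log(1/\gamma))$ bits. So for $N\ge N_0$, with probability at least $1-\delta$,
\[
\|C_S(h,f)-C_\cD(h,f)\|\le\gamma\qquad\text{for all }h\in\cH_\gamma,\ f\in\cF.
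\]
This event depends only on $S$. Suppose that it holds.

Let $\sigma(x,b)$ be the empirical law of $a_i$ among the indices with $(x_i,b_i)=(x,b)$. This explains $\hQ$, and its table is $(\hT,C_S(h,f))$. Therefore
\[
\Lambda(\hT,C_\cD(h,f))\le\Lambda(\hT,C_S(h,f))+\gamma\le W_\Lambda(h,\hQ)+\gamma.
\]
Combining this with Equation~\eqref{eq:opt} and $\gamma=\Delta/4$ proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The class $\cF$ has finitely many restrictions to the support of $Q$. The explanations of $Q$ form a compact set, on which the table is Lipschitz uniformly in $h$ and $f$. So there is a finite list $(\sigma_1,f_1),\dots,(\sigma_k,f_k)$ such that every classifier $h$ has
\[
\max_{j\in[k]}\Lambda\big(T_{\sigma_j},C_{\cD_{\sigma_j}}(h,f_j)\big)\ge W_\Lambda(h,Q)-\frac\Delta2\ge V_\Lambda(Q)-\frac\Delta2.
\]
In the $j$-th instance, the true distribution is $\cD_{\sigma_j}$. The adversary replaces each clean sample by a draw from the conditional law of the observed sample given the clean one.

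In every instance the learner sees independent draws from $Q$, so its output has the same law in all of them. Thus some $j$ attains the maximum above with probability at least $1/k$. In that instance, $\|\hT-T_{\sigma_j}\|\le\Delta/2$ except with probability $1/(2k)$, once $N$ is large enough. The theorem follows with $\delta_0=1/(2k)$.\qed

\subsection{Proof of Corollary~\ref{cor:fair}}

The probability of an event is $\frac12$-Lipschitz in the table. So $G$ and $P$ are $2$-Lipschitz, and $\Lambda\coloneqq\Lambda_{\eps,\nu}$ is an objective. Apply Theorem~\ref{thm:main} with $\Delta^2/4$ in place of $\Delta$.

Suppose $V_\Lambda(Q')\le0$. At the table $(\hT,C_\cD(h,f^\star))$ we have $P=0$ and $\Lambda\le\Delta^2/4$. Hence $G\le\Delta$, which is (a).

Suppose $V_\Lambda(Q')>0$. Theorem~\ref{thm:lower}, with slack $V_\Lambda(Q')/2$, gives an instance in which $\Delta\cdot G>P$ with probability at least $\delta_0$. Since $P\ge0$ and $G\le1$, this forces $G>0$ and $P<\Delta$, which is (b).\qed

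\section{Extensions of Theoretical Results}

\subsection{An Oracle-Efficient Algorithm}

An \emph{ERM oracle} takes points $x_i$ and costs $c_i\colon\{0,1\}^p\to\R$, and returns an $f\in\cF$ minimizing $\sum_ic_i(f(x_i))$. If the hypotheses do not read the protected attribute, this is the usual cost-sensitive oracle of~\cite{ABDLW}.

Call two tables \emph{aligned} if they have the same $T$ and the same joint law of the tag and the prediction of $f$. Changing only $h$ preserves alignment. Say that $\Lambda$ is \emph{convex in the classifier} if each table $t$ has a vector $\nabla\Lambda(t)\in[-1,1]^r$ with
\[
\Lambda(t')\ge\Lambda(t)+\ip{\nabla\Lambda(t),t'-t}\qquad\text{for all $t'$ aligned with $t$}.
\]
For a linear metric, $\Lambda_{\eps,\nu}$ has this property: on aligned tables $P$ and all the $m_\ell$ are constant, so $G$ is a maximum of affine functions with coefficients in $[-1,1]$.

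Let $\cF^L$ be the class on $\cX\times[L]$ whose members use a separate hypothesis from $\cF$ on each of the $L$ copies of $\cX$. Let $Q^L$ be $Q$ with a uniformly random copy index. The confusion matrices of $\cF^L$ under $Q^L$ are averages of those of $\cF$ under $Q$.

\begin{theorem}[\bf Oracle efficiency]\label{thm:oracle}
Fix $p$, and let $\Lambda$ be convex in the classifier. There is an algorithm that takes $N=\widetilde O(d/\Delta^6+\log(1/\delta)/\Delta^2)$ perturbed samples and, with probability at least $1-\delta$, outputs a classifier with score at most
\[
V^{\cF^L}_\Lambda\big((Q')^L\big)+\Delta,
\]
where $L=O(1/\Delta)$ and $Q'$ is $\Delta$-similar to $\hQ$. It makes $\mathrm{poly}(1/\Delta)$ calls to the ERM oracle and to $\Lambda$ and $\nabla\Lambda$, and uses $N\cdot\mathrm{poly}(1/\Delta)$ arithmetic operations.
\end{theorem}

In particular, if a score for such an objective can be guaranteed for all classes, even with unlimited data, then it can be guaranteed up to $\Delta$ by an oracle-efficient learner.

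\begin{proof}
Set $\gamma\coloneqq\Delta/7$ and $L\coloneqq\lceil2(r+1)/\gamma\rceil$. Fix a simulator $\pi$, and write $V\coloneqq V_\Lambda^{\cF^L}(Q_\pi^L)$.

\emph{Auditing a classifier $h$.} For each $\theta\in\Theta$, one oracle call finds an $f_\theta$ maximizing $\Phi_\theta(h,f,Q_\pi)$. Let $\sigma_\theta$ be the explanation that picks the maximizing tag in $M_\theta$, and let $t_\theta$ be the resulting table. By Lemma~\ref{lem:sets}, every table in every $\cR(h,f,Q_\pi)$ is within $\gamma$ of the convex hull of the $t_\theta$.

A \emph{scenario} $\omega$ is a multiset of $L$ of the pairs $(\sigma_\theta,f_\theta)$, at most $r+1$ of them distinct. For any classifier $h'$, let $t_\omega(h')$ be the average of its $L$ tables. By Carath\'eodory's theorem and rounding of the weights, every point of the hull is within $2(r+1)/L\le\gamma$ of some $t_\omega(h)$. There are $\mathrm{poly}(1/\gamma)$ scenarios. The audit returns one that maximizes $\Lambda(t_\omega(h))$, and so
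\begin{equation}\label{eq:audit}
W_\Lambda(h,Q_\pi)\le\Lambda(t_\omega(h))+2\gamma.
\end{equation}

\emph{Optimizing on the simulator.} Let $h^+$ attain $V$, and let $h^\star$ be its average over the copies. Assigning the $L$ pairs of a scenario to the $L$ copies gives an explanation of $Q_\pi^L$ and a member of $\cF^L$. The tables of $h^+$ under the $L$ cyclic shifts of this assignment are aligned, and their average is $t_\omega(h^\star)$. By convexity, $\Lambda(t_\omega(h^\star))\le V$ for every scenario.

Start from $h\equiv0$ and repeat the following $J$ times. Audit $h$ to get $\omega$, and round $\nabla\Lambda(t_\omega(h))$ to $\tilde\theta\in\Theta$. Let $g(x)$ be the gradient, with respect to $h(x)$, of the contribution of the feature $x$ to $\ip{\tilde\theta,t_\omega(h)}$, with $\omega$ held fixed. Then $\|g(x)\|_2\le2$. Replace $h$ by $\Proj_{[0,1]^p}(h-\frac\gamma4g)$.

If $\Lambda(t_\omega(h))>V+2\gamma$ at some iterate, then
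\[
\E\ip{g,h-h^\star}=\ip{\tilde\theta,t_\omega(h)-t_\omega(h^\star)}\ge\Lambda(t_\omega(h))-\Lambda(t_\omega(h^\star))-\gamma>\gamma.
\]
By Lemma~\ref{lem:descent}, this cannot happen $J$ times in a row. Let $h_\pi$ be the iterate with the smallest audited value. Equation~\eqref{eq:audit} gives $W_\Lambda(h_\pi,Q_\pi)\le V+4\gamma$.

\emph{Updating the simulator.} Starting from the uniform $\pi$, compute $h_\pi$ and look for a failed test of the form $M_\theta(b,h_\pi(x),f(x))$ or $\chi(b,f(x,z(b)))$. This takes one oracle call for each $\theta$ and each $\chi$. If there is one, update $\pi$ and repeat. The proof of Lemma~\ref{lem:sim} bounds the number of updates by $I$.

At the end, output $h_\pi$ and put $Q'\coloneqq Q_\pi$. Then $Q'$ is $\gamma$-similar to $\hQ$, and Lemma~\ref{lem:sets} gives
\[
W_\Lambda(h_\pi,\hQ)\le W_\Lambda(h_\pi,Q')+2\gamma\le V+6\gamma.
\]
Every step above acts pointwise and is specified by at most $r+1$ hypotheses and $O(\log(1/\gamma))$ bits. There are $O(\gamma^{-4})$ steps. So Lemma~\ref{lem:gen} applies as in Step~3, and the score is at most $V+7\gamma$.
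\end{proof}

\subsection{Generalization to Nasty Noise}

Now also allow the adversary to \emph{replace} a sample by an arbitrary one~\cite{BEK}. We add to $T$ a coordinate recording whether the sample was replaced. An explanation may now declare that $(x,b)$ replaced any sample $(\tilde x,a)$. On a finite domain, the definition of the value and Theorem~\ref{thm:lower}, with its proof, carry over unchanged.

A deleted sample may lie where the learner has no data. For this reason we compare with a class whose hypotheses can be altered at a few points.

\begin{theorem}[\bf Nasty noise]\label{thm:nasty}
There is a learner with the sample size of Theorem~\ref{thm:main}, up to a constant factor, whose score is at most $V_\Lambda^{\cF^+}(Q^+)+\Delta$ with probability at least $1-\delta$. Here $\cF^+$ is a class of VC dimension $O(d+p)$ on a finite domain, the pair $(\cF^+,Q^+)$ does not depend on $\Lambda$, and the sets
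\[
\{\conf_{Q^+}(f):f\in\cF^+\}\qquad\text{and}\qquad\{\conf_{\hQ}(f):f\in\cF\}
\]
are within Hausdorff distance $\Delta$.
\end{theorem}

\begin{proof}
Set $\gamma\coloneqq\Delta/6$.

\emph{The program.} Let $B=\prod_z[l_z,u_z]\subseteq[0,1]^p$ be a box containing all values of $h$. Define $\cR_B(h,f,Q)$ like $\cR(h,f,Q)$ in Section~\ref{sec:model}, with these extra options at each observed sample: it replaced a sample with any tag $a$, on which $f$ predicted either bit and $h$ had value $l_{z(a)}$ or $u_{z(a)}$. By convexity, $\cR_B$ contains the table of every actual explanation. Define $W_{\Lambda,B}$ from $\cR_B$.

The extra options add terms to the maximum in $M_\theta$ that are constant in $u$. So $M_\theta$ keeps its range, its convexity, and its gradient bound. Call $B$ a \emph{grid box} if its endpoints lie on a fixed grid of $[0,1]$ with spacing at most $\gamma/2$. In Definition~\ref{def:class}, start from the lower corner of a grid box $B$ and project onto $B$, and let the tests range over all grid boxes. The learner minimizes $W_{\Lambda,B}(h,\hQ)$ over the resulting pairs $(h,B)$.

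Steps 1--3 use only the properties of $M_\theta$ just listed. They give a $Q'$, $\gamma$-similar to $\hQ$, such that
\begin{equation}\label{eq:box}
\text{score}\le W_{\Lambda,B}(h^\star,Q')+4\gamma\qquad\text{for every grid box $B$ and every $B$-valued $h^\star$.}
\end{equation}

\emph{The class $\cF^+$.} Take $L\coloneqq\lceil8p/\gamma\rceil$ copies of the features in the support of $Q'$, and let $Q^+\coloneqq(Q')^L$. A member of $\cF^+$ is obtained by using one $f\in\cF$ on all copies and then, for each $z$, changing $f(\cdot,z)$ at up to four points. Sauer's lemma gives VC dimension $O(d+p)$. Any $4p$ points have mass at most $\gamma/2$, so the two sets of confusion matrices are within $2\gamma$ of each other.

\emph{Comparing the values.} Let $h^+$ attain $V^{\cF^+}_\Lambda(Q^+)$. For each $z$, mark four distinct points: two where $h^+(\cdot,z)$ is smallest and two where it is largest. Let $l_z$ and $u_z$ be its second smallest and second largest values, counted with multiplicity, and let $B_0$ be the resulting box. Let $h^\star$ be the average over the copies of $\Proj_{B_0}(h^+)$. Round $B_0$ outward to a grid box $B$.

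Every table in $\cR_B(h^\star,f,Q')$ is within $\gamma$ of some $t\in\cR_{B_0}(h^\star,f,Q')$. Alter $f$ to $f^+\in\cF^+$ so that, for each $z$, it takes both values on the two low points and both values on the two high points. Each extra option can then be realized exactly for $(h^+,f^+)$ by splitting the deleted mass between one low point and one high point.

Use the explanation of $t$ on every copy. This gives an actual explanation of $Q^+$. Its table for $(h^+,f^+)$ differs from $t$ only through unreplaced samples at marked points, and hence by at most $\gamma$. Therefore $W_{\Lambda,B}(h^\star,Q')\le V^{\cF^+}_\Lambda(Q^+)+2\gamma$, and Equation~\eqref{eq:box} completes the proof.
\end{proof}

\subsection{The Optimal Error of Agnostic Learning with Nasty Noise}

We end by computing a value. There is no fairness constraint, so we take $p=1$, and every perturbation counts as a replacement. Let $\opt\coloneqq\inf_{f\in\cF}\Err(f)$ under $\cD$, and recall $\rho$ from Equation~\eqref{eq:rho}.

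\begin{theorem}[\bf Optimal agnostic error]\label{thm:closed}
Let $\alpha\in[0,1]$ and $\eta,\Delta,\delta\in(0,1)$. Suppose that $\opt\le\alpha$ and that the adversary replaces at most $\eta N$ samples.
\begin{enumerate}[itemsep=1pt]
\item For every class of VC dimension $d$, there is a learner that uses $\widetilde O(d/\Delta^6+\log(1/\delta)/\Delta^2)$ samples and has error at most $\min\{1/2,\rho(\alpha,\eta)\}+\Delta$ with probability at least $1-\delta$.
\item There is a finite class such that for every learner and all large $N$, some such instance forces expected error at least $\min\{1/2,\rho(\alpha,\eta)\}-\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are $\eta_1,\zeta\ge0$ and $s\in[2/3,1)$, with $\eta_1=0$ unless $s=2/3$, such that
\begin{equation}\label{eq:param}
\alpha=s^2\zeta,\qquad\eta=\eta_1+(1-s)\zeta,\qquad\rho=\tfrac32\eta_1+\zeta.
\end{equation}
If $3\alpha\le4\eta$, take $s=2/3$ and $\zeta=9\alpha/4$. Otherwise take $\zeta=\rho$ and $s=1-\eta/\rho$, using $(\rho-\eta)^2=\alpha\rho$ and $\rho\ge3\eta$.

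\emph{Upper bound.} A fair coin has error $1/2$, so it suffices to achieve $\rho+\Delta$. Let
\[
c\coloneqq\frac1{s(2-s)}\in[1,9/8]\qquad\text{and}\qquad\beta\coloneqq\frac s{2-s}\in[1/2,1].
\]
Equation~\eqref{eq:param} gives $c\alpha+(1+\beta)\eta=\rho$. Consider the objective
\[
\Lambda\coloneqq\tfrac12\big(\Err(h)-c\,\Err(f)-(1+\beta)\Pr[\text{replaced}]\big).
\]
By Theorem~\ref{thm:nasty}, it suffices to show that $V_\Lambda(Q)\le0$ for every class and every $Q$ on a finite domain.

A replaced sample contributes at most $-\beta$ to $2\Lambda$. Hence
\[
2W_\Lambda(h,Q)\le\max_f\ \E_{(x,y)\sim Q}\max\big\{|h(x)-y|-c\,|f(x)-y|,\ -\beta\big\}.
\]
The expectation is convex in $h$. By the minimax theorem, it suffices to find, for each distribution $\mu$ over hypotheses, an $h$ that makes its $\mu$-average nonpositive.

Fix $(x,y)$, and put $\xi\coloneqq\Pr_\mu[f(x)=y]$ and $e\coloneqq|h(x)-y|$. The $\mu$-average of the integrand is
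\[
\xi e+(1-\xi)\max\{e-c,-\beta\}=\max\{e-c(1-\xi),\ \xi e-\beta(1-\xi)\}.
\]
This is nonpositive if $e\le\phi(\xi)\coloneqq\min\{c(1-\xi),\beta(1-\xi)/\xi\}$, where $\phi(0)\coloneqq c$. Some $h(x)\in[0,1]$ achieves this for both labels provided that $\phi(\xi)+\phi(1-\xi)\ge1$.

This last inequality is clear for $\xi\in\{0,1\}$. For $\xi\in(0,1)$, up to symmetry, there are three cases:
\begin{gather*}
c(1-\xi)+c\xi=c\ge1,\qquad\qquad\beta\Big(\frac{1-\xi}\xi+\frac\xi{1-\xi}\Big)\ge2\beta\ge1,\\
\frac{\beta(1-\xi)}\xi+c\xi\ge2\sqrt{c\beta}-\beta=1.
\end{gather*}

\emph{Lower bound.} The function $\rho$ is continuous and homogeneous of degree one. So we may decrease $\alpha$ and $\eta$, at a cost of $\Delta/2$ in the claimed bound, until $\rho\le1/2$ and $\eta$ is strictly below the adversary's budget. We use Equation~\eqref{eq:param} for these new values.

The domain is the disjoint union $\{x_0\}\cup R\cup R'$ with $|R|=|R'|=L$. The distribution $Q$ puts
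\begin{itemize}[itemsep=0pt]
\item mass $\eta_1$ on each of $(x_0,0)$ and $(x_0,1)$,
\item mass $\zeta$ uniformly on $R\times\{1\}$ and mass $s\zeta$ uniformly on $R\times\{0\}$, and
\item the remaining mass, which equals $1-2\rho+\eta\ge\eta$, uniformly on $R'\times\{0\}$.
\end{itemize}
A hypothesis $f$ takes any value at $x_0$, has exactly $\lfloor sL\rfloor$ ones on $R$, and has a single one on $R'$, at a point $x_f$.

To obtain $\cD_f$ from $Q$, take all the mass that $f$ misclassifies outside $R\times\{0\}$ and move it to $(x_f,1)$. The moved mass lies in $[\eta,\eta+2/L]$, and $f$ has error at most $s^2\zeta=\alpha$ under $\cD_f$.

The adversary undoes this move on each sample independently, so the learner sees independent draws from $Q$ whatever $f$ is. For large $L$, this exceeds the budget with probability $o(1)$ as $N\to\infty$; in that event the adversary does nothing.

Now average $\cD_f$ over a uniformly random $f$. For each label, the average is uniform within each of the three regions. Each label has mass at least $\eta_1/2$ on $x_0$, at least $s\zeta-1/L$ on $R$, and at least $\eta-1/L$ on $R'$. So every classifier has average error at least
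\[
\frac{\eta_1}2+s\zeta+\eta-\frac2L=\rho-\frac2L.
\]
Taking $L$ and then $N$ large proves the claim.
\end{proof}

\section{Limitations and Conclusion}

When an adversary changes tags or inserts samples, one program attains the optimal trade-off between accuracy and fairness for every class of finite VC dimension. Neither the finiteness of the sample nor the adaptivity of the adversary moves the frontier.

Several things are not proved here. The frontier is described by a minimax value, which we compute in closed form only in Theorem~\ref{thm:closed}. We do not claim that the exponent of $1/\Delta$ is optimal. Program~\eqref{prog} is not efficient in general, and Theorem~\ref{thm:oracle} needs a fixed number of groups, a convex objective, and an oracle whose task is NP-hard for many classes. Both extensions compare with an enlarged class, and we leave open whether this can be avoided. Finally, our classifiers are randomized, and the framework does not exploit knowledge that the perturbations are independent of the features.

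\begin{thebibliography}{99}\small

\bibitem{ABDLW} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach. A reductions approach to fair classification. \emph{ICML}, 2018.

\bibitem{Blanc} G.~Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

\bibitem{BV} G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. \emph{STOC}, 2025.

\bibitem{BOSS} A.~Blum, P.~Okoroafor, A.~Saha, and K.~Stangl. On the vulnerability of fairness constrained learning to malicious noise. arXiv:2307.11892, 2023.

\bibitem{BEK} N.~H. Bshouty, N.~Eiron, and E.~Kushilevitz. PAC learning with nasty noise. \emph{Theoretical Computer Science}, 288(2), 2002.

\bibitem{CHKV19} L.~E. Celis, L.~Huang, V.~Keswani, and N.~K. Vishnoi. Classification with fairness constraints: A meta-algorithm with provable guarantees. \emph{FAT*}, 2019.

\bibitem{CHKV21} L.~E. Celis, L.~Huang, V.~Keswani, and N.~K. Vishnoi. Fair classification with noisy protected attributes: A framework with provable guarantees. \emph{ICML}, 2021.

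\bibitem{CMV} L.~E. Celis, A.~Mehrotra, and N.~K. Vishnoi. Fair classification with adversarial perturbations. \emph{NeurIPS}, 2021. arXiv:2106.05964.

\bibitem{CDFSS} N.~Cesa-Bianchi, E.~Dichterman, P.~Fischer, E.~Shamir, and H.~U. Simon. Sample-efficient strategies for learning in the presence of noise. \emph{Journal of the ACM}, 46(5), 1999.

\bibitem{DKRRY} C.~Dwork, M.~P. Kim, O.~Reingold, G.~N. Rothblum, and G.~Yona. Outcome indistinguishability. \emph{STOC}, 2021.

\bibitem{DT} C.~Dwork and P.~Tankala. Supersimulators. arXiv preprint, 2025.

\bibitem{GHKRW} P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}, 2023.

\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.

\bibitem{HLRY} L.~Hu, I.~Livni Navon, O.~Reingold, and C.~Yang. Omnipredictors for constrained optimization. \emph{ICML}, 2023.

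\bibitem{KearnsLi} M.~Kearns and M.~Li. Learning in the presence of malicious errors. \emph{SIAM Journal on Computing}, 22(4), 1993.

\bibitem{KSTV} A.~R. Klivans, K.~Stavropoulos, S.~Tikhonov, and A.~Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655, 2026.

\bibitem{KL22} N.~Konstantinov and C.~H. Lampert. Fairness-aware PAC learning from corrupted data. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem{LZMV} A.~Lamy, Z.~Zhong, A.~K. Menon, and N.~Verma. Noise-tolerant fair classification. \emph{NeurIPS}, 2019.

\bibitem{SB} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem{TTV} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.

\bibitem{Wang} S.~Wang, W.~Guo, H.~Narasimhan, A.~Cotter, M.~Gupta, and M.~I. Jordan. Robust optimization for fairness with noisy protected groups. \emph{NeurIPS}, 2020.

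\end{thebibliography}

\end{document}
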